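# The ℓ_p Grothendieck problem for 1 < p < 2: reducing 3SAT below the square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric matrix $A$ with zero diagonal, let $\mathrm{Opt}_p(A)$ be the maximum of $\langle x,Ax\rangle$ on the unit ball of $\ell_p^n$. Kindler, Naor and Schechtman asked how well this number can be approximated when $p<2$. For every rational $p\in(1,2)$ and every $\varepsilon>0$, we give a deterministic reduction from 3SAT with $m$ clauses to approximating $\mathrm{Opt}_p$ within any prescribed constant factor. It runs in time
$$\exp\Big(O\big(m^{\frac{p-1}{p+1}+\varepsilon}\big)\Big).$$
For fixed $p>1$, the earlier constant-gap reductions known to us have exponent $1/2$. Ours is below $1/3$ throughout the range, and tends to $0$ as $p\to1$.

Consequently, if NP is not contained in subexponential time, there is no polynomial time constant factor approximation for any rational $p>1$ close enough to $1$. Under the Exponential Time Hypothesis, for each rational $p\in(1,2)$ there is none in time $\exp((\log n)^b)$ with $b<\frac{p+1}{p-1}$. The same holds for the $\ell_p\to\ell_2$ distortion of a subspace.

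The reduction uses a subspace of $L_p$ whose norm detects proximity to $\{-1,1\}^d$ with gap $d^{-(p-1)/2-\varepsilon}$. We prove that $(p-1)/2$ is the optimal exponent for such a test.

## 1 Introduction

The $\ell_p$ Grothendieck problem, denoted QM$(p)$, takes as input a symmetric $n\times n$ matrix $A=(a_{ij})$ with zero diagonal, and asks for
$$\mathrm{Opt}_p(A):=\max\Big\{\sum_{i,j=1}^n a_{ij}x_ix_j:\ \|x\|_p\le 1\Big\}.$$
For $p=2$ this is an eigenvalue computation. For $p>2$, Kindler, Naor and Schechtman [15] found a constant factor approximation algorithm. They also proved, under the unique games conjecture, that no factor below $\gamma_p^2$ is achievable, where $\gamma_p$ is the $L_p$ norm of a standard Gaussian. It is now known that $\gamma_p^2$ is the exact threshold if $\mathrm{P}\neq\mathrm{NP}$ [10]. For $p=1$ there is an approximation scheme, attributed in [15] to Hazan and Megiddo.

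The range $1<p<2$ is the first open problem in [15]. The difficulty is that the $\ell_p$ ball now favors sparse vectors. A local gadget reduction can be defeated by placing all of the mass on a small satisfiable part of the instance. One must therefore build, inside $\ell_p$, a norm that favors vectors whose coordinates have equal size.

### 1.1 Our results

For a subspace $V\subseteq\mathbb R^n$, put $\Delta_p(V):=\max_{v\in V\setminus\{0\}}\|v\|_2/\|v\|_p$. Up to normalization, this is the $\ell_p\to\ell_2$ distortion of $V$. Write
$$\alpha_p:=\frac{p-1}{p+1}.$$

**Theorem 1.1.** *Fix a rational $p\in(1,2)$ and $\varepsilon>0$. There is a deterministic algorithm which, given a 3CNF formula with $m$ clauses and an integer $K\ge2$, runs in time $\exp(O(m^{\alpha_p+\varepsilon}\log K))$ and outputs a rational symmetric matrix $A$ with zero diagonal, such that:*

- *if the formula is satisfiable, then $\mathrm{Opt}_p(A)\ge K$;*
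- *otherwise, $\mathrm{Opt}_p(A)\le1$.*

*Within the same time bound it outputs a rational subspace $V$ and a rational $\Delta>0$, with $\Delta_p(V)\ge K\Delta$ in the first case and $\Delta_p(V)\le \Delta$ in the second.*

**Corollary 1.2.** *The following hold for deterministic algorithms, both for $\mathrm{Opt}_p$ and for $\Delta_p$, with $p\in(1,2)$ rational.*

1. *Unless 3SAT can be solved in time $\exp(m^{1/3})$, there is no polynomial time constant factor approximation for any such $p$.*
2. *Suppose that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. For every $a\in[0,1)$ there is $p_0>1$ such that, when $p<p_0$, no polynomial time algorithm achieves a factor $\exp(O((\log n)^a))$.*
3. *Under the Exponential Time Hypothesis (ETH), no constant factor can be achieved in time $\exp((\log n)^b)$ with $b<\frac{p+1}{p-1}$. In particular, time $n^{O(\log^2 n)}$ never suffices.*

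**Testing the cube in $L_p$.** The exponent in Theorem 1.1 comes from a geometric quantity. Let $|\cdot|$ and $\mathrm{dist}$ denote the Euclidean norm and distance. Define $\lambda_p(d,\delta)$ to be the supremum of those $\lambda$ for which there are $a\in[0,1]$ and an affine map $F:\mathbb R^d\to L_p$ satisfying
$$\|F(x)\|_p\le1\quad\text{for } x\in\{-1,1\}^d,\tag{1}$$
$$\|F(x)\|_p^2\ge(1+\lambda)\Big(a+(1-a)\frac{|x|^2}{d}\Big)\quad\text{when }\mathrm{dist}(x,\{-1,1\}^d)\ge\delta\sqrt d.\tag{2}$$

**Theorem 1.3.** *Fix a real $p\in(1,2)$, $\delta\in(0,1/2]$ and $\varepsilon>0$. For all sufficiently large $d$,*
$$d^{-\frac{p-1}{2}-\varepsilon}\le\lambda_p(d,\delta)\le C_p\,d^{-\frac{p-1}{2}}.$$
*The upper bound remains true if $F$ is allowed to be any multilinear polynomial with coefficients in $L_p$.*

**What is not proved.** We do not obtain NP-hardness under polynomial time reductions. Theorem 1.3 limits tests of the form (1)–(2), and not all conceivable reductions.

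### 1.2 The relation to sparse vectors in subspaces

Bhattiprolu, Lee and Naor [8] showed that the case $p<2$ is the key to a near-characterization of the convex bodies on which quadratic forms can be approximately maximized. Their lower bounds assume the Small Set Expansion hypothesis, and [7, 5] ask for hardness based on NP.

Barak et al. [3], building on [1, 11], reduced 3SAT to approximating the $2\to4$ operator norm in time $\exp(m^{1/2+o(1)})$. By duality this is quadratic maximization over the $\ell_{4/3}$ ball. The square root comes from the birthday paradox, and it gives a lower bound of about $n^{\log n}$ under ETH. See [12] for the present state of that problem.

The closest work is that of Bhattiprolu [5]. He proved almost polynomial inapproximability of $\Delta_1$, assuming that NP has no randomized quasipolynomial time algorithms. His result extends to $p\le1+(\log n)^{-\varepsilon}$, and he leaves fixed $p>1$ open. His main tool is a cube test of the form $x\mapsto\|1+\langle\xi,x\rangle\|_{1}$ with an inverse polylogarithmic gap, where $\xi$ is a Gaussian vector subsampled at a random scale. We take the shape of our test from [5]. Theorem 1.3 shows that for fixed $p>1$ the gap of a test (1)–(2) must be polynomially small.

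### 1.3 About the method

Let $\xi_1,\dots,\xi_d$ be independent symmetric random variables of variance one, each a Gaussian slightly perturbed to have tails of order $y^{-r}$, where $2<r<3$. The main term of $\mathbb E|1+\sum z_i\xi_i|^p$ depends only on $|z|$, and the first correction is a multiple of $\|z\|_r^r$. For small $|z|$ the sign of this multiple is that of $-\cos(\pi(r-p)/2)$, which becomes positive when $r$ passes $p+1$. From then on the norm prefers flat vectors, with a gap of order $d^{1-r/2}$.

Applying this test to all $n$ variables of a PCP and taking tensor powers would give exponent $(p-1)/2$. We do better by dividing the variables into $t$ blocks of size $d$ and giving each block its own tensor factor. The gaps add up to a constant when $t\approx d^{r/2-1}$, that is, when $t\approx n^{1-2/r}$. The constraints between blocks are expressed by one operator of norm at most one.

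For soundness, we show that a vector of nearly minimal $\ell_p$ norm is nearly of rank one across every partition of the factors. The product test of Harrow and Montanaro [11] then shows that it is close to a full tensor product.

## 2 Preliminaries and notation

Throughout, $p\in(1,2)$ is fixed and $q=p/(p-1)$. Rationality of $p$ is used only in statements about computation. The letters $g,g_1,g_2,\dots$ denote independent standard Gaussians. We identify a symmetric matrix $Q$ with the form $Q(w)=\langle w,Qw\rangle$. We use the identity
$$|y|^p=c_p\int_0^\infty\frac{1-\cos(sy)}{s^{1+p}}\,ds,\qquad c_p>0.\tag{3}$$
By [14], ETH implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

The quasilinear PCP theorem [4, 9], followed by the linear size reductions to bounded degree Max-Cut [16], gives the next statement. The matrix $M$ is the Laplacian of the resulting graph divided by twice its maximum degree.

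**Theorem 2.1.** *There are $\varepsilon_0>0$ and a polynomial time algorithm that maps a 3CNF formula with $m$ clauses to a rational $s_0\in[0,1]$ and a rational $n\times n$ matrix $0\preceq M\preceq I$, with $n\le m(\log m)^{O(1)}$. The maximum of $\langle x,Mx\rangle/n$ over $\{-1,1\}^n$ is at least $s_0+\varepsilon_0$ if the formula is satisfiable, and at most $s_0$ otherwise.*

Let $w$ be a unit vector in a tensor product of $t$ finite dimensional Hilbert spaces. For $S\subseteq[t]$, view $w$ as a matrix whose rows correspond to the factors in $S$. Let $P_S(w)$ be the sum of the fourth powers of its singular values.

**Theorem 2.2** (Harrow–Montanaro [11]). *There is a universal constant $C$ such that if $2^{-t}\sum_S P_S(w)\ge1-\varepsilon$, then $\langle w,\varphi_1\otimes\dots\otimes\varphi_t\rangle\ge1-C\varepsilon$ for some unit vectors $\varphi_j$.*

This is proved in [11] over $\mathbb C$, and the real case follows. Indeed, if $w$ is real then $\varphi=\bigotimes\varphi_j$ is within $O(\sqrt\varepsilon)$ of its conjugate. Hence the numbers $c_j=|\varphi_j^{\mathsf T}\varphi_j|$ have product $1-O(\varepsilon)$. After multiplication by a phase, the real part of $\varphi_j$ has squared length $(1+c_j)/2\ge c_j$. The product of the normalized real parts is therefore, up to a phase, within $O(\sqrt\varepsilon)$ of $\varphi$.

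Multiplicativity of hypercontractive norms under tensor products is classical, and it is used for gap amplification in [6]. We need a stable version.

**Lemma 2.3.** *There is $c=c(p)>0$ with the following property. Let $E_1,E_2$ be Euclidean spaces, and let $B_i:E_i\to\ell_p^{N_i}$ satisfy $\|B_iu\|_p\ge|u|$ for all $u$. If $w\in E_1\otimes E_2$ is a unit vector with largest singular value $\sigma_1$, then*
$$\|(B_1\otimes B_2)w\|_p^p\ge1+c(1-\sigma_1^2).$$

*Proof.* View $w$ as a matrix $W$ with singular values $\sigma_k$, and let $\mathbf g$ be a standard Gaussian vector in $E_2$. Applying the hypothesis on $B_2$ to each row of $B_1W$, and then the hypothesis on $B_1$, we get
$$\|B_1WB_2^{\mathsf T}\|_p^p\ge\sum_i|(B_1W)_i|^p=\gamma_p^{-p}\,\mathbb E\|B_1W\mathbf g\|_p^p\ge\gamma_p^{-p}\,\mathbb E\Big(\sum_k\sigma_k^2g_k^2\Big)^{p/2}.$$
The last expectation is a symmetric concave function of $(\sigma_k^2)$. This vector is majorized by $(1-b,b,0,\dots)$, where $b=\min\{1-\sigma_1^2,1/2\}$. So the expectation is at least
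$$\Lambda(b):=\mathbb E\big((1-b)g_1^2+bg_2^2\big)^{p/2}.$$
The function $\Lambda$ is concave and $\Lambda(1/2)>\Lambda(0)=\gamma_p^p$. Since $2b\ge1-\sigma_1^2$, we may take $c=\Lambda(1/2)/\Lambda(0)-1$. □

**Lemma 2.4.** *Let $G(b)=\|1+\sqrt b\,g\|_p^2$. For every sufficiently small $\rho>0$, the numbers $a_1=G'(\rho^2)$ and $a_0=G(\rho^2)-\rho^2a_1$ are positive, and*
$$\|x+yg\|_p^2\ge a_0x^2+a_1y^2\qquad(x,y\in\mathbb R),$$
*with equality if and only if $|y|=\rho|x|$.*

*Proof.* Put $Z=1+\sqrt b\,g$. The heat equation and the strict Jensen inequality give, for $b>0$,
$$G'(b)=(p-1)\|Z\|_p^{2-p}\,\mathbb E|Z|^{p-2}>p-1.$$
As $b\to\infty$, this tends to the same expression with $g$ in place of $Z$. That limit equals $\gamma_p^2$ and also exceeds $p-1$.

The function $|y|^p$ is the sum of a smooth compactly supported function and a function that vanishes near $y=1$. Hence $G$ is smooth on $[0,\infty)$, and
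$$\mathbb E|Z|^p=1+\tbinom p2b+3\tbinom p4b^2+O(b^3).$$
It follows that $G'(0)=p-1$ and $G''(0)=(p-1)(2-p)>0$.

Choose $b_1>0$ with $G''>0$ on $[0,b_1]$. For small $\rho$ we have $G'(\rho^2)<\inf_{b\ge b_1}G'(b)$. Then $G'-a_1$ is negative before $\rho^2$ and positive after it, which settles the case $x\ne0$. The case $x=0$ follows from $a_1<\gamma_p^2$. Finally, $a_0\to1$ as $\rho\to0$. □

## 3 A test for the cube with gap $d^{-(p-1)/2-\varepsilon}$

Given $\theta\in(0,\pi/2)$ and $x\in\{-1,1\}^d$, let
$$h(x):=\Big(\cos\theta,\ \frac{\sin\theta}{\sqrt d}\,x\Big)\in\mathbb R^{1+d}.$$
Let $\mathcal H$ be the set of all the unit vectors $\pm h(x)$.

**Theorem 3.1.** *Fix a rational $r\in(p+1,3)$. There is $\theta=\theta(p,r)$ with the following property. For every $\delta\in(0,1)$ there is a rational $c>0$ such that, for all sufficiently large $d$ and $\lambda=c\,d^{1-r/2}$, some rational matrix $B$ with $d+1$ columns satisfies:*

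*(a) $\|Bu\|_p\ge|u|$ for all $u$;*

*(b) $\|Bh\|_p\le1+\delta\lambda$ for all $h\in\mathcal H$;*

*(c) $\|Bu\|_p\ge1+\lambda$ for all unit vectors $u$ with $\mathrm{dist}(u,\mathcal H)\ge\delta$.*

*If $p$ is rational, then $B$ can be computed deterministically in time $\exp(O(\log^2d))$.*

### 3.1 A heavy-tailed expansion

Let $\zeta$ be a symmetric random variable, independent of $g$, with $\Pr[|\zeta|>y]=y^{-r}$ for $y\ge1$. Put $v=\mathbb E\zeta^2$. For small $\eta>0$, let $\xi=(\xi_1,\dots,\xi_d)$ consist of independent copies of
$$\sqrt{1-v\eta^2}\,g+\eta\zeta.$$
Define the continuous function
$$J(\rho):=-\int_0^\infty s^{r-p-1}\cos(s)\,e^{-\rho^2s^2/2}\,ds\qquad(\rho>0).$$

**Lemma 3.2.** *There is a constant $c_{p,r}>0$ such that, for each fixed $\rho_0>0$,*
$$\mathbb E|1+\langle z,\xi\rangle|^p=\mathbb E\big|1+|z|g\big|^p+\eta^r\|z\|_r^r\big(c_{p,r}J(|z|)+o(1)\big)\qquad(\eta\to0),$$
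*uniformly in $d$ and in $z\in\mathbb R^d$ with $\rho_0\le|z|\le1$. Moreover, $J(\rho)>0$ for all sufficiently small $\rho$.*

*Proof.* Let $\chi(y)=\mathbb E\cos(y\zeta)$. A change of variables gives
$$\chi(y)-1+\frac{vy^2}2=r|y|^r\int_{|y|}^\infty\Big(\cos x-1+\frac{x^2}2\Big)\frac{dx}{x^{1+r}}.$$
The integrand is nonnegative, and it is integrable on $(0,\infty)$ because $2<r<4$. Thus
$$\chi(y)-e^{-vy^2/2}=|y|^r\big(k_r+\omega(y)\big),$$
where $k_r>0$, the function $\omega$ is bounded, and $\omega(y)\to0$ as $y\to0$. Telescoping gives, for $s>0$,
$$\prod_i\chi(\eta sz_i)-\prod_ie^{-v\eta^2s^2z_i^2/2}=\sum_i|\eta sz_i|^r\big(k_r+\omega(\eta sz_i)\big)R_i,$$
where $R_i=\prod_{j<i}\chi(\eta sz_j)\prod_{j>i}e^{-v\eta^2s^2z_j^2/2}$.

The $j$th factor of $R_i$ lies in $[-1,1]$ and is within $v\eta^2s^2z_j^2/2$ of $1$. Hence $|R_i|\le1$ and $|R_i-1|\le v\eta^2s^2/2$. The difference of products therefore equals $\eta^rs^r\|z\|_r^r(k_r+E)$. Here $E$ is uniformly bounded, and for each fixed $s$ it tends to $0$ with $\eta$, uniformly in $d$ and $z$.

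By (3), the difference of the two expectations in the lemma is
$$-c_p\,\eta^r\|z\|_r^r\int_0^\infty s^{r-p-1}\cos(s)\,e^{-(1-v\eta^2)s^2|z|^2/2}\,(k_r+E)\,ds.$$
When $v\eta^2\le1/2$, the integrand is dominated by a constant multiple of $s^{r-p-1}e^{-\rho_0^2s^2/4}$. The expansion follows, with $c_{p,r}=c_pk_r$.

For the sign, let $\nu=r-p\in(1,2)$. Then $-J(\rho)$ is the real part of $\int_0^\infty s^{\nu-1}e^{is-\rho^2s^2/2}\,ds$. The Gaussian factor allows us to move the contour to the ray $\arg s=\pi/8$. On this ray the integrand is bounded by $|s|^{\nu-1}e^{-|s|\sin(\pi/8)}$ for every $\rho$. By dominated convergence,
$$\lim_{\rho\to0}J(\rho)=-\Gamma(\nu)\cos(\pi\nu/2)>0.\qquad\square$$

### 3.2 Proof of Theorem 3.1

Fix a rational $\rho\in(0,1/2)$ such that Lemma 2.4 holds and $J(\rho)>0$. Define $\theta$ by $\tan\theta=\rho\sqrt{a_1/a_0}$. For $u=(u_0,z)$, put
$$N_\eta(u):=\Big\|\frac{u_0}{\sqrt{a_0}}+\frac{\langle z,\xi\rangle}{\sqrt{a_1}}\Big\|_p .$$

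**The test in $L_p$.** Up to sign, every unit vector has the form $u=(\cos\psi,(\sin\psi)y)$ with $\psi\in[0,\pi/2]$ and $|y|=1$. The Gaussian norm $N_0(u)$ depends only on $\psi$. By Lemma 2.4 it is at least $1$, with equality only at $\psi=\theta$. Comparing in $L_2$ shows that $|N_\eta(u)-N_0(u)|=O(\eta)$, uniformly in $d$.

For $\psi$ in a neighborhood of $\theta$, Lemma 3.2 and homogeneity give
$$N_\eta(u)=N_0(u)+\eta^r\|y\|_r^r\big(k(\psi)+o(1)\big),$$
uniformly in $d$, $\psi$ and $y$. Here $k$ is continuous and $k(\theta)>0$.

We may assume that $\delta$ is rational. Set $\beta=(r-2)\delta^2/8$ and $\delta'=\delta\beta/8$. First choose a small neighborhood $U\subseteq[\theta-\delta/2,\theta+\delta/2]$ of $\theta$, and then a small rational $\eta$. We obtain a rational $\kappa_0>0$ and a constant $c_1>0$, both independent of $d$, such that
$$1-\delta'\le\frac{N_\eta(u)-N_0(u)}{\kappa_0\|y\|_r^r}\le1+\delta'\quad(\psi\in U),\qquad N_\eta(u)\ge1+c_1\quad(\psi\notin U).\tag{4}$$

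The function $f(s)=s^r-1-\frac r2(s^2-1)$ has a double zero at $1$ and an increasing second derivative. Hence $f(s)/(s-1)^2$ increases on $[0,\infty)$, and so $f(s)\ge\frac{r-2}2(s-1)^2$. Averaging over the values $s=\sqrt d\,|y_i|$ gives
$$\|y\|_r^r\ge d^{1-r/2}\Big(1+\frac{r-2}2\,\mathrm{dist}\big(y,\,d^{-1/2}\{-1,1\}^d\big)^2\Big).\tag{5}$$

Put $\kappa=\kappa_0d^{1-r/2}$, and let $d$ be large. By (4) and (5):

- $N_\eta\ge1+\kappa(1-\delta')$ on the unit sphere;
- $N_\eta\le1+\kappa(1+\delta')$ on $\mathcal H$;
- $N_\eta(u)\ge1+\kappa(1+\beta)(1-\delta')$ for unit vectors with $\mathrm{dist}(u,\mathcal H)\ge\delta$.

For the last item, note that if $\psi\in U$ then the distance in (5) is at least $\delta/2$. Now let $N=N_\eta/(1+\kappa(1-\delta'))$ and $\lambda=\kappa\beta/2$. The norm $N$ satisfies (a) and (c), and it is at most $1+\delta\lambda/2$ on $\mathcal H$.

**Discretization.** Since $d\lambda\to\infty$, it suffices to find $B$ with $N(u)\le\|Bu\|_p\le(1+1/d)N(u)$.

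First we discretize a single variable. Truncating $g$ or $\zeta$ at $\pm T$ changes it by $O(T^{1-2/p})$ in $L_p$. The quantile function of the truncated variable is monotone. Replacing it by its midpoint value on each of $k$ equal intervals therefore changes it by at most $2Tk^{-1/p}$ in $L_p$. So there is a rational table $\Xi:\{0,1\}^{b_0}\to\mathbb Q$, with $b_0=O(\log d)$ and $|\Xi|\le d^{O(1)}$, whose value at a uniform point can be coupled with $\xi_1$ to within $d^{-3}$ in $L_p$. Let $\xi'$ consist of $d$ independent copies of this value. Replacing $\xi$ by $\xi'$ changes $N(u)$ by $O(d^{-2}|u|)$.

Next we reduce the sample space, using the recursive generator of Impagliazzo, Nisan and Wigderson [13]. Start with $\Gamma_0=\Xi$, and suppose that $\Gamma_j:\{0,1\}^{b_j}\to\mathbb Q^{2^j}$ has been defined. Take an $\epsilon$-biased multiset $\mathcal E_j\subseteq\mathbb F_2^{b_j}$ whose size is a power of two and is $O((b_j/\epsilon)^2)$ [2]. Set
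$$\Gamma_{j+1}(s,e)=\big(\Gamma_j(s),\Gamma_j(s+e)\big),\qquad s\in\mathbb F_2^{b_j},\ e\in\mathcal E_j.$$
By Parseval's identity, $|\mathbb Ef(s)f'(s+e)-\mathbb Ef\,\mathbb Ef'|\le\epsilon$ for complex functions $f,f'$ bounded by $1$. So the uniform errors $\epsilon_j$ between the characteristic function of $\Gamma_j$ and that of independent coordinates satisfy $\epsilon_{j+1}\le2\epsilon_j+\epsilon$. Let $\Gamma$ consist of the first $d$ coordinates of $\Gamma_{\lceil\log_2d\rceil}$. Its characteristic function is uniformly within $2d\epsilon$ of that of $\xi'$.

For a unit vector $u$, let $X$ and $X'$ be the affine form defining $N(u)$, evaluated at $\xi'$ and at $\Gamma$ respectively. Both are bounded by some $T'=d^{O(1)}$. By (3),
$$\big|\mathbb E|X|^p-\mathbb E|X'|^p\big|\le c_p\int_0^\infty\min\{s^2T'^2,2d\epsilon\}\frac{ds}{s^{1+p}}=O\big(T'^p(d\epsilon)^{1-p/2}\big).$$
This is $O(d^{-2})$ for a suitable $\epsilon=d^{-O(1)}$, and the seed then has $O(\log^2d)$ bits.

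Give $B$ one row for each seed. The row consists of the coefficients of $X'$, multiplied by $(1+\frac1{2d})(\#\text{seeds})^{-1/p}$ and rounded to rationals with relative error $d^{-3}$. The numbers $\rho,\eta,\kappa_0$ are fixed rationals. For rational $p$, the numbers $a_0,a_1$ are computable to inverse polynomial accuracy by numerical integration in one variable. □

### 3.3 Optimality of the exponent

Let $Y$ be the symmetric random variable with density $\frac{p-1}2|y|^{-p-2}$ on $|y|\ge1$, and with an atom of mass $\frac2{p+1}$ at $0$. Then $\mathbb EY^2=1$.

**Lemma 3.3.** *For all $a,b\in\mathbb R$,*
$$\mathbb E|a+bY|^p\le\frac{|a+b|^p+|a-b|^p}{2}.$$

*Proof.* We may assume that $a=1$ and $b\ge0$. After the substitution $y=1/s$, twice the right side minus twice the left side equals
$$\Phi(b)=|1+b|^p+|1-b|^p-2-(p-1)\int_0^1\big(|s+b|^p+|s-b|^p-2s^p\big)\,ds.$$
We have $\Phi(0)=\Phi'(0)=0$, and $\Phi'$ is locally absolutely continuous. For $b\ne1$,
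$$\begin{aligned}\Phi''(b)&=p(p-1)\Big[(1+b)^{p-2}+|1-b|^{p-2}-(1+b)^{p-1}-(1-b)|1-b|^{p-2}\Big]\\&=p(p-1)\,b\,\Big[|1-b|^{p-2}-(1+b)^{p-2}\Big]\ \ge\ 0.\end{aligned}$$
Hence $\Phi\ge0$. □

*Proof of Theorem 1.3.* For the lower bound, apply Theorem 3.1 with $r$ close to $p+1$ and with a small $\delta_1$ in place of $\delta$. Let $u(x)=(\cos\theta,(\sin\theta)x/\sqrt d)$. The map $(u_0,z)\mapsto(\cot\theta)z/u_0$ sends $u(x)/|u(x)|$ to $x/\sqrt d$, and it is Lipschitz near $\mathcal H$, uniformly in $d$. So, for $\delta_1$ small enough, every $x$ as in (2) has $\mathrm{dist}(u(x)/|u(x)|,\mathcal H)\ge\delta_1$. Take $F(x)=Bu(x)/(1+\delta_1\lambda)$ and $a=\cos^2\theta$.

For the upper bound, let $F$ be multilinear and satisfy (1) and (2). Let $\mathbf Y$ consist of $d$ independent copies of $Y$. Apply Lemma 3.3 pointwise, one variable at a time. Together with (1), this gives $\mathbb E\|F(\mathbf Y)\|_p^p\le1$.

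Write $W=\frac1d\sum_i(Y_i^2-1)$ and $Z=1+(1-a)W$. Except with probability $e^{-d/3}$, at least $d/4$ coordinates of $\mathbf Y$ vanish, and then (2) applies to $\mathbf Y$. Since $\mathbb EZ=1$, Hölder's inequality gives
$$1\ge(1+\lambda)^{p/2}\big(\mathbb EZ^{p/2}-e^{-(1-p/2)d/3}\big).\tag{6}$$

For $s\ge-1$ we have $(1+s)^{p/2}\ge1+ps/2-\min\{s^2,|s|\}$. Split $W=W_1+W_2$ into the centered averages of $Y_i^2\mathbf 1_{\{Y_i^2\le d\}}$ and of $Y_i^2\mathbf 1_{\{Y_i^2>d\}}$. Then
$$\begin{aligned}1-\mathbb EZ^{p/2}&\le\mathbb E\min\{W^2,|W|\}\le4\,\mathbb EW_1^2+2\,\mathbb E|W_2|\\&\le\frac4d\,\mathbb E\big[Y^4;Y^2\le d\big]+4\,\mathbb E\big[Y^2;Y^2>d\big]\le8\,d^{-(p-1)/2}.\end{aligned}$$
Substituting this in (6) completes the proof. □

## 4 Hardness of approximation

The main step is a reduction with a constant gap.

**Theorem 4.1.** *Fix rationals $p\in(1,2)$ and $r\in(p+1,3)$. There are $c_2>0$ and a deterministic algorithm that maps a 3CNF formula with $m$ clauses, in time $\exp(m^{1-2/r}(\log m)^{O(1)})$, to a rational injective matrix $\mathbf B$ and a rational positive definite matrix $Q$. The number*
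$$\mathrm{val}:=\max_{w\ne0}\frac{Q(w)}{\|\mathbf Bw\|_p^2}$$
*is at most $2$, and:*

- Completeness: *if the formula is satisfiable, then $\mathrm{val}\ge1+c_2$;*
- Soundness: *otherwise, $\mathrm{val}\le1$.*

Note that $1-2/r\to\alpha_p$ as $r\to p+1$. We prove Theorem 4.1 in Sections 4.1–4.3, and deduce Theorem 1.1 in Section 4.4. We begin by showing how the corollary follows from Theorem 1.1.

*Proof of Corollary 1.2.* Suppose that a factor $\exp(O((\log n)^a))$ can be achieved in time $\exp(O((\log n)^b))$, where $0\le a<1\le b$. Let $L=m^{(\alpha_p+2\varepsilon)/(1-a)}$, and apply Theorem 1.1 with $\log K$ of order $L/m^{\alpha_p+\varepsilon}$. The instance has size $e^{O(L)}$, and $L^a=o(\log K)$. So the algorithm decides satisfiability in time $\exp(O(L^b))$. Hence, for every $\varepsilon'>0$, 3SAT can be solved in time
$$\exp\Big(O\big(m^{\frac{b\,\alpha_p}{1-a}+\varepsilon'}\big)\Big).$$
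All three statements follow, because $\alpha_p<1/3$ and $\alpha_p\to0$ as $p\to1$. □

### 4.1 Construction of the instance

**Parameters.** Let $\theta$ be given by Theorem 3.1, and put $\tau=\sin^2\theta\cos^2\theta$. We use two small rational constants $\mu$ and $\delta$, to be chosen in this order. In Sections 4.2 and 4.3, the constants implicit in $O(\cdot)$ do not depend on $\mu$, $\delta$ or the formula. We may assume that $m$ and $n$ are large.

Apply Theorem 2.1 to obtain $M$, $n$ and $s_0$. Let $\lambda=c\,d^{1-r/2}$ be as in Theorem 3.1, where $d$ is the least power of two with $d/\lambda\ge n$. Set $t=\lceil1/\lambda\rceil$. Then
$$1\le t\lambda\le2,\qquad n\le td\le6n,\qquad t=O(n^{1-2/r}).$$
Pad $M$ with zeros so that it is indexed by $[t]\times[d]$. Put $s=s_0n/(td)$ and $\varepsilon_1=\varepsilon_0/6$. The maximum of $\langle x,Mx\rangle/(td)$ over sign vectors is at least $s+\varepsilon_1$ in the satisfiable case, and at most $s$ otherwise.

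**The norm.** We work in $(\mathbb R^{1+d})^{\otimes t}$ and take $\mathbf B=B^{\otimes t}$. By Lemma 2.3 and induction,
$$\|B^{\otimes j}w\|_p\ge|w|\quad\text{for every }j\text{ and }w.\tag{7}$$

**The form.** Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{1+d}$. For $a=(j,i)\in[t]\times[d]$, let $L_a$ act as $e_0e_i^{\mathsf T}$ on the $j$th factor, and as the identity on the others.

Let $M_0$ be the block diagonal part of $M$, with $d\times d$ blocks $M_{jj}$. Fix a rational $\sigma\in[0,1]$ within $\delta$ of $\sin^2\theta$, and put $M'=M-\sigma M_0$. Define
$$H:=\frac1t\sum_{a,b}M'_{ab}\,L_a^{\mathsf T}L_b,\qquad Q_0:=I+\mu H.$$

The matrix $M'$ is a difference of positive semidefinite contractions, so $\|M'\|\le1$. For each $j$, the operator $\sum_iL_{(j,i)}^{\mathsf T}L_{(j,i)}$ is an orthogonal projection. Therefore
$$|H(w)|\le\frac1t\sum_a|L_aw|^2\le|w|^2.\tag{8}$$

**Values on product vectors.** Let $\varphi=\bigotimes_j\varphi_j$, where the $\varphi_j=(u_j,z_j)\in\mathbb R\times\mathbb R^d$ are unit vectors. For $a=(j,i)$ and $b=(j',i')$, the inner product $\langle L_a\varphi,L_b\varphi\rangle$ equals $z_{ji}z_{j'i'}u_ju_{j'}$ if $j\ne j'$, and $z_{ji}z_{ji'}$ if $j=j'$. So, with $y=(u_jz_j)_{j\le t}$,
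$$H(\varphi)=\frac1t\langle y,My\rangle+\frac1t\sum_j\big(|z_j|^2-\sigma\big)\langle z_j,M_{jj}z_j\rangle.\tag{9}$$

This has two consequences. First, for a sign vector $x=(x_1,\dots,x_t)$ with $x_j\in\{-1,1\}^d$,
$$\Big|H\Big(\bigotimes_j\pm h(x_j)\Big)-\tau\,\frac{\langle x,Mx\rangle}{td}\Big|\le\delta.\tag{10}$$
Second, since $|y|^2\le t$ and $\|M\|\le1$, any two products of unit vectors satisfy
$$|H(\varphi)-H(\varphi')|=O\Big(\Big(\frac1t\sum_j|\varphi_j-\varphi_j'|^2\Big)^{1/2}\Big).\tag{11}$$

### 4.2 Completeness

Take a sign vector $x$ with $\langle x,Mx\rangle\ge(s+\varepsilon_1)td$, and let $w=\bigotimes_jh(x_j)$. By Theorem 3.1(b),
$$\|\mathbf Bw\|_p^2\le(1+\delta\lambda)^{2t}\le e^{4\delta}.$$
Together with (10), this gives
$$\frac{Q_0(w)}{\|\mathbf Bw\|_p^2}\ge1+\mu\tau(s+\varepsilon_1)-O(\delta).\tag{12}$$

### 4.3 Soundness

**Lemma 4.2.** *Let $\mu$ be sufficiently small, and suppose that $|w|=1$ and $\|\mathbf Bw\|_p^2\le1+\mu$. Then there are unit vectors $\varphi_1,\dots,\varphi_t$ with*
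$$\Big|w-\bigotimes_j\varphi_j\Big|=O(\sqrt\mu)\qquad\text{and}\qquad\frac1t\sum_j\mathrm{dist}(\varphi_j,\mathcal H)^2=O(\mu+\delta^2).$$

*Proof.* Let $S$ be a nonempty proper subset of $[t]$. By (7), Lemma 2.3 applies to the tensor powers of $B$ on $S$ and on its complement. It shows that the largest singular value of $w$ across this partition is $1-O(\mu)$. Hence $P_S(w)\ge1-O(\mu)$ for every $S$. Theorem 2.2 provides a product $\varphi=\bigotimes_j\varphi_j$ with $\langle w,\varphi\rangle\ge1-O(\mu)$. This proves the first assertion.

The norm $\|\mathbf B\,\cdot\,\|_p$ need not be Lipschitz uniformly in $t$, so we prove the second assertion by duality. Let $T$ be the set of those $j$ with $\mathrm{dist}(\varphi_j,\mathcal H)\ge2\delta$. We claim that
$$|\langle\varphi_j,u\rangle|\le\frac{\|Bu\|_p}{1+\lambda}\qquad(j\in T,\ u\in\mathbb R^{1+d}).\tag{13}$$
Let $u$ be a unit vector. If $\mathrm{dist}(u,\mathcal H)\ge\delta$, then (13) follows from Theorem 3.1(c). Otherwise $|u\pm\varphi_j|\ge\delta$ for both signs. For large $d$ this gives $|\langle\varphi_j,u\rangle|\le1-\delta^2/2\le1/(1+\lambda)$, and (13) follows from Theorem 3.1(a).

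By (13), Theorem 3.1(a) and the Hahn–Banach theorem, we can write $\varphi_j=B^{\mathsf T}f_j$, where $\|f_j\|_q\le1$ for all $j$ and $\|f_j\|_q\le1/(1+\lambda)$ for $j\in T$. Therefore
$$1-O(\mu)\le\langle\varphi,w\rangle=\Big\langle\bigotimes_jf_j,\ \mathbf Bw\Big\rangle\le\frac{1+\mu}{(1+\lambda)^{|T|}}.$$
It follows that $\lambda|T|=O(\mu)$, and hence $|T|=O(\mu t)$. □

Assume now that the formula is unsatisfiable. We claim that every unit vector $w$ satisfies
$$\frac{Q_0(w)}{\|\mathbf Bw\|_p^2}\le1+\mu\tau s+O(\mu^{3/2}+\mu\delta).\tag{14}$$
We may assume that the ratio is at least $1$. Then $\|\mathbf Bw\|_p^2\le1+\mu$ by (8), and Lemma 4.2 applies.

By (8), $H(w)\le H(\varphi)+O(\sqrt\mu)$. Replace each $\varphi_j$ by a nearest point of $\mathcal H$, and use (11) and (10). We obtain $H(w)\le\tau s+O(\sqrt\mu+\delta)$. Since $\|\mathbf Bw\|_p\ge1$, this proves (14).

Choose $\mu$, and then $\delta$, so small that the bound in (12) exceeds the bound in (14) by at least $\mu\tau\varepsilon_1/2$. Let $Q$ be $Q_0$ divided by a rational number in the lower half of the interval between the two bounds. Then $\mathrm{val}\le1+\mu\le2$ always, and completeness and soundness hold with a constant $c_2>0$.

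The matrices have $\exp(O(t\log^2d))$ entries, and they are computed in time polynomial in this number. This proves Theorem 4.1. □

### 4.4 Passing to the ℓ_p ball and clearing the diagonal

*Proof of Theorem 1.1.* Choose $r$ with $1-2/r<\alpha_p+\varepsilon$, and put $K'=36K^2$. Replace $\mathbf B$ and $Q$ by their $k$th tensor powers, where $k=O(\log K)$ satisfies $(1+c_2)^k\ge K'$.

Apply Lemma 2.3 with the Euclidean structure defined by $Q/\mathrm{val}$. It shows that the new value is at most $\mathrm{val}^k$, and product vectors give equality. So the new value is at least $K'$ in the satisfiable case, at most $1$ in the unsatisfiable case, and at most $2^k$ always. The number $R$ of rows of $\mathbf B$ is $\exp(O(m^{\alpha_p+\varepsilon}\log K))$. All remaining steps take time polynomial in $R$ and $K$.

**A form on $\ell_p^R$.** Let $\mathbf B^+$ be the pseudoinverse of $\mathbf B$, and let $\Pi=\mathbf B\mathbf B^+$ be the orthogonal projection onto its range. Define
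$$C(y):=Q(\mathbf B^+y)-2R\,|y-\Pi y|^2.$$
In the satisfiable case, $C(y)\ge K'\|y\|_p^2$ for some nonzero $y$ in the range of $\mathbf B$. In the unsatisfiable case,
$$Q(\mathbf B^+y)\le\|\Pi y\|_p^2\le2\|y\|_p^2+2R\,|y-\Pi y|^2,$$
so $C(y)\le2\|y\|_p^2$ for all $y$. In both cases $|C_{ii}|\le(2^k+2)R$.

**The diagonal.** As in [15], we duplicate coordinates. Choose an integer $D$, polynomially bounded in $2^kR$, such that $D^{2/q}$ is an integer not smaller than $(2^k+2)R$. On $\mathbb R^{R\times D}$ define
$$A(x):=\frac1{3D^{2/q}}\sum_{(i,j)\ne(i',j')}C_{ii'}\,x_{ij}\,x_{i'j'}.$$
This form has zero diagonal. The map given by $y_i=D^{-1/q}\sum_jx_{ij}$ sends the unit ball of $\ell_p^{RD}$ onto that of $\ell_p^R$. On this ball,
$$|3A(x)-C(y)|\le D^{-2/q}\max_i|C_{ii}|\cdot|x|^2\le1.$$
Thus $\mathrm{Opt}_p(A)\ge(K'-1)/3\ge K$ in the satisfiable case, and $\mathrm{Opt}_p(A)\le1$ otherwise.

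**The subspace.** Write $Q$ as a positive rational combination of squares of rational linear forms, and round the square roots of the coefficients. This gives a rational square matrix $E$ with $Q(w)\le|Ew|^2\le4Q(w)$.

Choose an integer $T$, polynomially bounded in $K'R$, such that $T^{2/p-1}$ is an integer not smaller than $\sqrt{K'R}$. Let $V$ consist of the vectors
$$v=(\underbrace{\mathbf Bw,\dots,\mathbf Bw}_{T^2\text{ times}},\ TEw).$$
In the unsatisfiable case, $\|v\|_2\le3T\|\mathbf Bw\|_p$ and $\|v\|_p\ge T^{2/p}\|\mathbf Bw\|_p$. Hence $\Delta_p(V)\le\Delta:=3T^{1-2/p}$.

In the satisfiable case, some $w\neq0$ has $|Ew|\ge\sqrt{K'}\,\|\mathbf Bw\|_p$. For this $w$ we have $\|v\|_2\ge T|Ew|$ and
$$\|v\|_p\le T^{2/p}\|\mathbf Bw\|_p+T\sqrt R\,|Ew|\le\frac{2T^{2/p}}{\sqrt{K'}}\,|Ew|.$$
Hence $\Delta_p(V)\ge\frac12\sqrt{K'}\,T^{1-2/p}=K\Delta$. □

## 5 Discussion and open problems

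- Is constant factor approximation of QM$(p)$ NP-hard for some fixed $p\in(1,2)$? Our construction needs about $1/\lambda$ tensor factors for a test with gap $\lambda$. By Theorem 1.3, a better test of the form (1)–(2) cannot lower the exponent $\alpha_p$ in this construction.

- Our hard forms are indefinite, since they penalize the distance to a subspace. We therefore obtain nothing new for $2\to q$ operator norms, which correspond to positive semidefinite forms. Can the exponent $1/2$ be lowered for those as well?

- The coefficient in Lemma 3.2 tends to zero as $\rho\to0$ when $r=p+1$. Is $\lambda_p(d,\delta)$ of order exactly $d^{-(p-1)/2}$?
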